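# Low Rank as a Big Constraint: Exact Regularity and Global Linear Convergence of Random Block Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix has rank at most $r$ exactly when all of its small submatrices do. A rank constraint is therefore an intersection of many nonconvex sets with cheap projections. We ask whether this description is *linearly regular*, as the stochastic penalty model of Mishchenko and Richtárik requires, and whether projection methods converge on it. We determine the regularity constant exactly, for matrices and for tensors of every order. We then prove that truncating the singular value decomposition of randomly chosen submatrices converges to a low-rank matrix at a linear rate, *from every starting point*. The same holds for rank-one tensors, and the result is stable under gradient steps on an arbitrary Lipschitz loss. In contrast with the convex case, averaging the projections can destroy linear convergence: we give an example in which the distance to feasibility then decays as $\Theta(1/t)$.

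## 1 Introduction

Many learning problems take the form

$$\min_{A\in\mathcal X} f(A),\qquad \mathcal X=\bigcap_{j=1}^m\mathcal X_j,$$

where $m$ is very large and each $\mathcal X_j$ is easy to project onto. Mishchenko and Richtárik [1] call this the *big constraints* regime. They replace the problem by

$$\min_A\; f(A)+\lambda h(A),\qquad h(A):=\frac1{2m}\sum_{j=1}^m\operatorname{dist}^2(A,\mathcal X_j). \tag{1}$$

Their guarantees rest on *stochastic linear regularity*: for some $\gamma>0$,

$$\frac1m\sum_{j=1}^m\operatorname{dist}^2(A,\mathcal X_j)\ \ge\ \gamma\operatorname{dist}^2(A,\mathcal X)\qquad\text{for all }A. \tag{2}$$

For convex sets, (2) gives linear convergence both for random projections and for their average [2, 3].

### 1.1 Rank constraints

The last example in [1] is nonconvex. It describes sparse matrices by asking every block to be sparse, and obtains $\gamma\ge1/m$. It is natural to replace sparsity by rank.

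> *Is low rank linearly regular with respect to its blocks, and with what constant? If one keeps repairing random blocks, does the whole matrix become low rank at a linear rate?*

Sparsity is special because a block projection only deletes entries that the full projection would delete too. For rank, repairing one block can damage the blocks that overlap it.

### 1.2 Contributions

We answer both questions. Theorem 1 gives the best constant in (2) for all ranks, block sizes and tensor orders. Theorem 2 proves global linear convergence for matrices and for rank-one tensors, with no assumption on initialization, incoherence or spectral gaps. It also gives $O(1/\lambda^2)$ squared infeasibility for stochastic gradient iterates on (1). In [1], this order is proved for minimizers of convex problems.

The rate in Theorem 2 is uniform, but its constants are poor. Theorem 3 gives explicit bounds, including the sharp factor $1-\gamma$ for blocks of whole columns. Theorem 4 shows that the full gradient method on $h$ can be sublinear.

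## 2 A Stochastic Penalty Approach to Rank

### 2.1 Block constraints

We work in $\mathbb R^{d_1\times\dots\times d_N}$, $N\ge2$, with the Frobenius norm. The rank of a tensor is the least number of terms $u_1\otimes\dots\otimes u_N$ that sum to it. Let $\mathcal X$ be the closure of the set of tensors of rank at most $r$. Taking the closure changes nothing if $N=2$ or $r=1$. For a tensor $A$ of any size, write

$$\delta(A):=\inf\{\|A-B\|:\operatorname{rank}B\le r\}.$$

Fix sizes $r<k_i\le d_i$. A *block* is an index set $J_1\times\dots\times J_N$ with $|J_i|=k_i$. There are $m=\prod_i\binom{d_i}{k_i}$ blocks, and $A[j]$ denotes the restriction of $A$ to block $j$. Put

$$\mathcal X_j:=\{A:\delta(A[j])=0\},\qquad\text{so that}\qquad \operatorname{dist}(A,\mathcal X_j)=\delta(A[j]).$$

For matrices, projecting onto $\mathcal X_j$ takes one $k_1\times k_2$ singular value decomposition (SVD). For $N\ge3$, projecting onto $\mathcal X$ is NP-hard even when $r=1$ [14], whereas the size of a block projection does not depend on the $d_i$.

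### 2.2 Two methods

Let $\Pi_j(A)$ be any nearest point to $A$ in $\mathcal X_j$. Stochastic gradient descent (SGD) on (1) with stepsize $1/\lambda$ reads

$$A_{t+1}=\Pi_{j_t}(A_t)-g_t/\lambda. \tag{3}$$

Here $j_t$ is uniform and independent of the past, and $g_t$ is a stochastic gradient of $f$. We assume only that $\|g_t\|\le G$. Both $g_t$ and the choice of nearest point may depend on the past and on $j_t$. The case $G=0$ is the method of *random projections*.

Gradient descent on $h$ is the method of *averaged projections*:

$$A_{t+1}=A_t-\frac{\omega}{m}\sum_{j=1}^m\bigl(A_t-\Pi_j(A_t)\bigr),\qquad 0<\omega\le1. \tag{4}$$

### 2.3 Other approaches

Linear convergence results for nonconvex projections are mostly local. Lewis, Luke and Malick [4] assume transversality, and Luke [5] uses prox-regularity of the rank constraint at matrices of rank exactly $r$. Both properties can fail for our blocks, even near a matrix of rank exactly $r$. Hesse, Luke and Neumann [6] obtain global convergence for a sparsity set and an affine set under a restricted isometry condition.

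For matrices, the closest bounds come from volume sampling [7] and skeleton approximation [8, 9]. The Cauchy–Binet argument behind [7, 8] yields the matrix case of inequality (6) below with a loss of a factor $r+1$. For tensors, Karam [13] studies when high rank is witnessed by a small subtensor, an algebraic counterpart of our metric question.

We borrow two ideas. The first is *sensitivity* [10]. The total sensitivity of subspace approximation is known to be $O(r)$ [11], and weights that combine leverage scores with residuals are standard [12]. Our argument needs the exact value $r+1$. The second is the pivot of maximal volume [9].

## 3 Regularity Theory

**Theorem 1.** *Let $r\ge0$ and $N\ge2$.*

*(i) The block constraints satisfy (2) with*

$$\gamma=\prod_{i=1}^N\binom{k_i}{r+1}\Big/\binom{d_i}{r+1}. \tag{5}$$

*In particular, $\mathcal X=\bigcap_j\mathcal X_j$.*

*(ii) No larger constant is valid.*

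*Proof.* See Appendix B.

From now on, $\gamma$ denotes the number (5). It is the probability that a random block contains $r+1$ prescribed diagonal entries. When every $k_i=r+1$, the theorem says that

$$\delta(A)^2\le\sum_{j=1}^m\delta(A[j])^2. \tag{6}$$

The global error is at most the sum of the local errors, with constant one for every rank and every order.

Theorem 1 makes the nonconvex theory of [1] available for rank constraints. For instance, let $f$ be $L$-smooth, with minimum $f^*$ on $\mathcal X$ and minimum $f_0^*$ on the whole space. Let $A_\lambda$ be a global minimizer of (1), where $\lambda\ge2L/\gamma$. Then [1, Theorem 1(i)], whose proof does not use convexity, gives

$$f(\Pi_{\mathcal X}(A_\lambda))-f^*\le\frac{2L(f^*-f_0^*)}{\gamma\lambda}.$$

## 4 Convergence Theory

We assume $r\ge1$ in this section.

### 4.1 Random projections and SGD

**Theorem 2.** *Suppose that $N=2$ or $r=1$. There are $C<\infty$ and $\rho<1$, depending only on $r$, the $d_i$ and the $k_i$, such that the following hold for every $A_0$.*

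*(i) The iterates (3) satisfy*

$$\mathbb E\,\delta(A_t)^2\le C\rho^t\,\delta(A_0)^2+C\,G^2/\lambda^2 .$$

*(ii) If $G=0$, they converge almost surely to a point $A_\infty\in\mathcal X$, and*

$$\mathbb E\|A_t-A_\infty\|^2\le C\rho^t\,\delta(A_0)^2 .$$

*Proof.* See Appendix C.

Taking $t=0$ in (ii) shows that the limit approximates $A_0$ within a constant factor of the best possible, in mean square. Part (i) concerns feasibility only and makes no claim about the value of $f$.

The constants come from a pigeonhole argument over scales and are very large. We do not know whether $1-\rho$ can be taken polynomial in $\gamma$. We also leave linear convergence open when $N\ge3$ and $r\ge2$.

### 4.2 Explicit rates

**Theorem 3.** *Let $G=0$ in (3).*

*(i) For all $N$ and $r$, we have $\sum_{t\ge0}\mathbb E\,\delta(A_t)^2\le\|A_0\|^2/\gamma$.*

*(ii) If $N=2$ and $k_1=d_1$, then*

$$\mathbb E\,\delta(A_t)^{2r+2}\le(1-\gamma)^t\|A_0\|^{2r+2},$$

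*and $1-\gamma$ cannot be replaced by a smaller number.*

*(iii) Let $N=2$, and let $B\in\mathcal X$ be nearest to $A_0$. If all nonzero singular values of all blocks of $B$ are at least $b$, then*

$$\mathbb E\,\delta(A_1)^2\le\bigl(1-\gamma+8\delta(A_0)/b\bigr)\,\delta(A_0)^2.$$

*Proof.* See Appendix D.

Thus the factor $1-\gamma$ of the convex theory holds globally for column blocks, in a higher moment. It also holds in the limit near a generic matrix of rank $r$, for blocks of any shape.

### 4.3 Averaged projections

**Theorem 4.** *Let $N=2$, $r=1$, $k_1=k_2=2$ and $d_1=d_2\ge24$.*

*(i) For every $\omega\in(0,1]$ there is an $A_0$ such that all projections in (4) are unique and $\delta(A_t)=\Theta(1/t)$.*

*(ii) There is no $c>0$ such that $\|\nabla h\|^2\ge c\,h$ wherever $h$ is differentiable.*

*(iii) For all large $\lambda$ there is a bounded smooth $f$, with gradient bounded independently of $\lambda$, such that (1) has a stationary point with $\delta^2=\Theta(\lambda^{-4/3})$.*

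*Proof.* See Appendix E.

For convex sets, (2) implies the Polyak–Łojasiewicz inequality in (ii), and [1] uses it to analyze the increasing penalty method. For rank constraints the implication fails, so Theorem 2 needs a different argument. Part (iii) shows that stationary points of (1) can be much less feasible than the iterates of SGD.

### 4.4 Summary of key results

| | Convex sets satisfying (2) | Blocks of a low-rank matrix |
|---|---|---|
| Regularity constant | assumed | exactly (5) |
| Random projections | globally linear | globally linear |
| Averaged projections | globally linear | can be $\Theta(1/t)$ |
| Polyak–Łojasiewicz inequality | holds | can fail |

# Supplementary Material

## A Basic Facts and Notation

Write $T=A-\Pi_j(A)$ for the residual of a projection. It is supported on block $j$. Since $\mathcal X_j$ is a cone containing $\mathcal X$,

$$\langle T,A\rangle=\|T\|^2,\qquad \|T\|=\delta(A[j])\le\delta(A). \tag{7}$$

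For matrices, $T$ is the tail of an SVD of $A[j]$, by the Eckart–Young theorem. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

An *$\varepsilon$-step* along block $j$ takes $A$ to $A-T+Z$, where $\|Z\|\le\varepsilon$. Its result $A'$ satisfies

$$\delta(A')\le2\delta(A)+\varepsilon. \tag{8}$$

**Gap principle.** Suppose each $a\ge1$ is assigned a number $b(a)>a$. Put $a_0=1$ and $a_{i+1}=b(a_i)$. Any set of at most $q$ numbers misses one of the disjoint intervals $(a_i,b(a_i))$, $0\le i\le q$. The selected $a$ comes from a fixed finite list, so constants that depend on $a$ can be chosen uniformly.

## B Regularity

**Lemma 1.** *For any vectors $x_1,\dots,x_n$ in a Euclidean space, there are $s_1,\dots,s_n\in[0,1]$ with $\sum_js_j\le r+1$ such that*

$$\operatorname{dist}^2(x_j,W)\le s_j\,c(W),\qquad c(W):=\sum_{l=1}^n\operatorname{dist}^2(x_l,W),$$

*for every $j$ and every subspace $W$ of dimension at most $r$.*

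*Proof.* Take an SVD $x_j=\sum_i\sigma_iv_{ij}u_i$, and let $\Delta=\sum_{i>r}\sigma_i^2$. Define

$$s_j=\sum_{i\le r}v_{ij}^2+\frac1\Delta\sum_{i>r}\sigma_i^2v_{ij}^2,$$

omitting the second term if $\Delta=0$. Then $s_j\le1$ and $\sum_js_j\le r+1$.

Let $z\perp W$ be a unit vector and put $z_i=\langle z,u_i\rangle$. By the Cauchy–Schwarz inequality,

$$\langle z,x_j\rangle^2\le s_j\Bigl(\sum_{i\le r}\sigma_i^2z_i^2+\Delta\sum_{i>r}z_i^2\Bigr).$$

It suffices to bound the bracket by $c(W)$. Put $q_i=\operatorname{dist}^2(u_i,W)\ge z_i^2$. Since $\sum_i(1-q_i)\le r$, we have $\sum_{i>r}(1-q_i)\le\sum_{i\le r}q_i$. Therefore

$$
\begin{aligned}
c(W)=\sum_i\sigma_i^2q_i
&\ge\Delta+\sum_{i\le r}(\sigma_i^2-\sigma_{r+1}^2)q_i\\
&\ge\Delta+\sum_{i\le r}(\sigma_i^2-\sigma_{r+1}^2)z_i^2\\
&\ge\sum_{i\le r}\sigma_i^2z_i^2+\Delta\Bigl(1-\sum_{i\le r}z_i^2\Bigr),
\end{aligned}
$$

where the last step uses $\sigma_{r+1}^2\le\Delta$. Finally, $1-\sum_{i\le r}z_i^2\ge\sum_{i>r}z_i^2$. ∎

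**Proof of Theorem 1.** (i) Let $x_1,\dots,x_n$ be the slices of $A$ along one mode. A tensor has rank at most $r$ exactly when its slices lie in a subspace spanned by at most $r$ rank-one tensors of order $N-1$. Hence $\delta(A)^2=\inf_Wc(W)$, where $W$ ranges over these subspaces.

Let $A_{-j}$ be $A$ with slice $j$ deleted. The family of subspaces is unchanged, so Lemma 1 gives

$$\delta(A_{-j})^2=\inf_W\bigl[c(W)-\operatorname{dist}^2(x_j,W)\bigr]\ge(1-s_j)\,\delta(A)^2.$$

Deleting a uniformly random slice thus preserves at least a fraction $1-(r+1)/n$ of $\delta^2$ in expectation. A uniformly random block is obtained by repeating such deletions in each mode. The claim follows from

$$\prod_{n=k+1}^{d}\Bigl(1-\frac{r+1}n\Bigr)=\binom k{r+1}\Big/\binom d{r+1}.$$

(ii) Take $D=\sum_{i=1}^{r+1}e_i\otimes\dots\otimes e_i$. Its slices span a space of dimension $r+1$, so $\delta(D)>0$. With probability $\gamma$, a random block contains all its nonzero entries, and then $\delta(D[j])\le\delta(D)$. Otherwise $\delta(D[j])=0$. ∎

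## C Global Linear Convergence

A block projection can move an iterate away from a feasible point $B$. We first show that this effect is significant only at the scales of the singular values of the blocks of $B$. There are boundedly many such scales. We then show that a favorable run of blocks crosses any one of them, and that such a run occurs early enough.

Throughout, $N=2$ or $r=1$. For a rank-one tensor, we regard its norm as its only singular value. All constants may depend on $r$ and on the dimensions.

**Lemma 2.** *Let $B\in\mathcal X$, $e=\|A-B\|$ and $0\le a<b$. If $B[j]$ has no singular value in $(a,b)$, then*

$$\|A-T-B\|^2\le e^2-\|T\|^2+2\|T\|\bigl(\sqrt r\,a+C_0e^2/b\bigr).$$

*For matrices one can take $C_0=4$.*

*Proof.* By (7), the left side equals $e^2-\|T\|^2+2\langle T,B\rangle$, and $\|T\|\le e$.

*Matrices.* Split the SVD of $B[j]$ as $B'+B''$, where $B'$ contains the singular values that are at least $b$. Then $\|B''\|\le\sqrt r\,a$. Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $T$. Since $PA[j]=A[j]Q=T$, both $\|PB[j]\|$ and $\|B[j]Q\|$ are at most $2e$. The pseudoinverse satisfies $B'=B[j](B')^+B[j]$, so

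$$\langle T,B'\rangle=\langle T,PB'Q\rangle\le\|T\|\cdot4e^2/b .$$

*Rank-one tensors.* The claim is immediate if $\|B[j]\|\le a$ or $T=0$. Otherwise $Y=A[j]-T$ is a nonzero rank-one tensor. Such tensors form a smooth cone over a compact manifold, and $T$ is normal to this cone at $Y$. Hence, for a constant $C'$,

$$\langle T,B[j]\rangle=\langle T,B[j]-Y\rangle\le C'\|T\|\,\frac{\|B[j]-Y\|^2}{\|B[j]\|}.$$

To see this, scale so that $\|B[j]\|=1$. The bound is trivial if $\|B[j]-Y\|\ge1/2$, and otherwise follows from Taylor's theorem and compactness. Now use $\|B[j]-Y\|\le2e$ and $\|B[j]\|\ge b$. ∎

**Lemma 3.** *Fix $a,R\ge0$ and an integer $n\ge1$. The following holds for all sufficiently large $b$ and sufficiently small $\varepsilon$. Let $B\in\mathcal X$ and $\|A_0-B\|\le R$. Take $\varepsilon$-steps along blocks $j$ for which $B[j]$ has no singular value in $(a,b)$. Then, for $t\le n$,*

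$$\|A_t-B\|^2+\frac12\sum_{i<t}\|T_i\|^2\le R^2+1+2ra^2n .$$

*Proof.* Write $e_t=\|A_t-B\|$. We use Lemma 2, the inequality $2xy\le x^2/2+2y^2$, and $\|A_t-T_t-B\|\le2e_t$. They give

$$e_{t+1}^2\le e_t^2-\tfrac12\|T_t\|^2+2\bigl(\sqrt r\,a+C_0e_t^2/b\bigr)^2+4e_t\varepsilon+\varepsilon^2 .$$

For large $b$ and small $\varepsilon$, the last three terms sum to at most $2ra^2+1/n$ whenever $e_t^2\le R^2+1+2ra^2n$. Induction on $t$ then bounds the left side of the claim by $R^2+t(2ra^2+1/n)$. ∎

**Lemma 4 (favorable runs).** *For every $\eta>0$ there are an integer $L\ge1$ and $\varepsilon>0$ with the following property. If $\delta(A_0)\le1$, there is a rule for choosing the next block such that every sequence of $\varepsilon$-steps following the rule has $\delta(A_t)\le\eta$ for some $t\le L$.*

*Proof.* For each $a\ge1$ put $R=\sqrt r\,a+1$. We specify $L$, $b=b(a)$ and $\varepsilon$ at the end, in terms of $a$ and $\eta$ only.

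We construct a point $B\in\mathcal X$ with $\|A_0-B\|\le R$ and a family of *anchored* blocks. For a constant $c>0$ independent of $a$, and for $b$ large in terms of $a$, they will have two properties:

- **(P1)** The nonzero singular values of every anchored block of $B$ are at least $cb$.
- **(P2)** If $\|A-B\|^2\le R^2+1$, some anchored block satisfies $\delta(A[j])\ge c\,\delta(A)$.

Whenever $B=0$, we declare all blocks anchored. Then (P1) is vacuous and (P2) follows from Theorem 1.

*Matrices.* By the gap principle, select $(a,b)$ containing none of $\sigma_1(A_0),\dots,\sigma_r(A_0)$. Let $B$ be the part of the SVD of $A_0$ with singular values at least $b$. Since $\delta(A_0)\le1$, it has rank $s\le r$, and $\|A_0-B\|\le R$.

Suppose $s\ge1$. Permute rows and columns so that the leading $s\times s$ submatrix $B_{11}$ has the largest absolute determinant. Call a block anchored if it contains this submatrix. By Cramer's rule, the entries of $B_{21}B_{11}^{-1}$ and $B_{11}^{-1}B_{12}$ lie in $[-1,1]$. Put $K=1+2\max(d_1,d_2)$. From

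$$B=\begin{pmatrix}I\\B_{21}B_{11}^{-1}\end{pmatrix}B_{11}\begin{pmatrix}I&B_{11}^{-1}B_{12}\end{pmatrix}$$

we obtain $\sigma_s(B_{11})\ge b/K^2$. This proves (P1).

Now let $\|A-B\|^2\le R^2+1$. For large $b$, the matrix $A_{11}$ is invertible, and the entries of $A_{21}A_{11}^{-1}$ and $A_{11}^{-1}A_{12}$ lie in $[-2,2]$. The Schur complement satisfies

$$S:=A_{22}-A_{21}A_{11}^{-1}A_{12}=\begin{pmatrix}-A_{21}A_{11}^{-1}&I\end{pmatrix}(A-B)\begin{pmatrix}-B_{11}^{-1}B_{12}\\I\end{pmatrix}.$$

Hence $\|S\|\le K^2\sqrt{R^2+1}\le\sigma_s(A_{11})$ for large $b$.

Let $\delta'$ denote the distance to rank at most $r-s$. Changing only $A_{22}$ shows that $\delta(A)\le\delta'(S)$. An anchored block $j$ corresponds to a $(k_1-s)\times(k_2-s)$ block $S[j]$ of $S$. Block elimination turns $A[j]$ into $\operatorname{diag}(A_{11},S[j])$, using two factors of operator norm at most $K$. Therefore

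$$K^2\delta(A[j])\ge\delta\bigl(\operatorname{diag}(A_{11},S[j])\bigr)=\delta'(S[j]).$$

Theorem 1 applies to $S$ with rank $r-s$, and its constant there is at least $\gamma$. So some anchored block has $\delta(A[j])\ge\sqrt\gamma\,K^{-2}\delta(A)$, which is (P2).

*Rank-one tensors.* Let $B\in\mathcal X$ be nearest to $A_0$, and select $(a,b)$ not containing $\|B\|$. If $\|B\|\le a$, replace $B$ by $0$. Otherwise, permute indices so that $B_{1\cdots1}$ is an entry of largest modulus, and anchor the blocks containing it. Then (P1) holds.

For (P2), consider the rank-one tensor

$$\widehat A_{i_1\cdots i_N}=A_{i_11\cdots1}\,A_{1i_2\cdots1}\cdots A_{1\cdots1i_N}\big/A_{1\cdots1}^{\,N-1}.$$

Fix an index $i=(i_1,\dots,i_N)$ and an anchored block $j$ containing it. The ball of radius $2\sqrt{R^2+1}$ about $B$ contains both $A$ and $\Pi_j(A)$. For large $b$, every tensor in this ball has all entries at most twice its anchor entry in modulus. So the function $A\mapsto A_i-\widehat A_i$ is Lipschitz on the ball, with a constant $C_N$ depending only on $N$. It vanishes at $\Pi_j(A)$, whence $|A_i-\widehat A_i|\le C_N\delta(A[j])$. Summing over $i$ and using $\delta(A)\le\|A-\widehat A\|$ proves (P2).

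*The rule.* Always choose an anchored block with the largest residual. Take $L>2(R^2+1)/(c\eta)^2$. Then choose $b$ and $\varepsilon$ so that (P1) and (P2) hold, and so that Lemma 3 applies for $L$ steps with the interval $(0,cb)$. The iterates stay in the region of (P2), and

$$\frac{c^2}{2}\sum_{t<L}\delta(A_t)^2\le\frac12\sum_{t<L}\|T_t\|^2\le R^2+1 .$$

Hence some $\delta(A_t)\le\eta$. Finally, take the largest $L$ and the smallest $\varepsilon$ over the finitely many possible values of $a$. ∎

**Lemma 5 (one epoch).** *There are an integer $n_*$ and $\varepsilon_*>0$ with the following property. Start from $\delta(A_0)=1$ and take $\varepsilon_*$-steps along uniformly random blocks. Then there is a stopping time $1\le\tau\le n_*$ with $\mathbb E\,\delta(A_\tau)^2\le1/2$.*

*Proof.* For each $a\ge1$, choose parameters in the following order.

1. Put $\kappa^2=32mra^2/\gamma$.
2. Take $L$ from Lemma 4 with $\eta=1/(2\kappa)$.
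3. Take $n=2L\nu$, with the integer $\nu$ so large that
$$4ra^2n\Bigl[e^{-n/(16m)}+(1-m^{-L})^\nu\Bigr]\le\tfrac14. \tag{9}$$
4. Take $b(a)$ and $\varepsilon$ from Lemma 3 with $R=1$. Decrease $\varepsilon$ if Lemma 4 requires it.

Let $B\in\mathcal X$ be nearest to $A_0$. Its blocks have at most $mr$ nonzero singular values in total. By the gap principle, select $(a,b(a))$ containing none of them. For every sequence of blocks, Lemma 3 gives

$$\delta(A_t)^2+\frac12\sum_{i<t}\|T_i\|^2\le4ra^2n\qquad(t\le n). \tag{10}$$

Call a time $t<n$ *high* if $\delta(A_t)>\kappa$, and *low* otherwise. At each high time, designate a block with the largest residual. By Theorem 1, drawing it gives $\|T_t\|^2\ge32mra^2$. By (10), this happens at most $n/(4m)$ times. Yet it has conditional probability $1/m$ at each high time. The Chernoff bound therefore gives

$$\mathbb P(\text{at least }n/2\text{ high times})\le\mathbb P\bigl(\operatorname{Bin}(n/2,1/m)\le n/(4m)\bigr)\le e^{-n/(16m)} .$$

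Let $t_1$ be the first low time, and let $t_{i+1}$ be the first low time at or after $t_i+L$. These are stopping times, and the intervals $[t_i,t_i+L)$ cover all low times. If more than $n/2$ times are low, then $t_{\nu+1}<n$.

Apply Lemma 4 at time $t_i$, after scaling by $\kappa$. Conditionally on the past, the next $L$ blocks follow its rule with probability $m^{-L}$. If they do, $\delta$ reaches $1/2$ or less by time $t_i+L$. So the probability that $\nu$ such attempts occur and all fail is at most $(1-m^{-L})^\nu$.

Let $\tau$ be the first time with $\delta(A_t)\le1/2$, capped at $n$. The probability that $\delta(A_\tau)>1/2$ is at most the bracket in (9). By (9) and (10), $\mathbb E\,\delta(A_\tau)^2\le\frac14+\frac14$. Take for $n_*$ and $\varepsilon_*$ the extreme values over the finitely many possible $a$. ∎

**Proof of Theorem 2.** (i) Put $\varepsilon=G/\lambda$ and $\delta_t=\delta(A_t)$. Define epochs $0=\tau_0<\tau_1<\cdots$ as follows. If $\delta_{\tau_i}>\varepsilon/\varepsilon_*$, rescale by $\delta_{\tau_i}$ and use the stopping time of Lemma 5. Rescaling is allowed because all the sets are cones. Otherwise take one step and use (8). In both cases the epoch has length at most $n_*$, and

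$$\mathbb E\bigl[\delta_{\tau_{i+1}}^2\mid\text{past at }\tau_i\bigr]\le\tfrac12\delta_{\tau_i}^2+C_1\varepsilon^2,\qquad C_1=(1+2/\varepsilon_*)^2 .$$

Let $\theta=2^{1/n_*}$. In conditional expectation, $\theta^{\tau_i}\delta_{\tau_i}^2$ increases by at most $2C_1\theta^{\tau_i}\varepsilon^2$ per epoch.

Fix $t$, and let $\tau$ be the first $\tau_i$ exceeding $t-n_*$. Then $\tau\le t$, and optional stopping gives

$$\tfrac12\theta^t\,\mathbb E\,\delta_\tau^2\le\mathbb E\bigl[\theta^\tau\delta_\tau^2\bigr]\le\delta_0^2+2C_1\varepsilon^2\sum_{u=0}^t\theta^u .$$

By (8), $\delta_t\le2^{n_*}(\delta_\tau+\varepsilon)$. This proves (i) with $\rho=1/\theta$.

(ii) When $G=0$, we have $\|A_{t+1}-A_t\|\le\delta_t$. By (i), the $L^2$ norms of these increments decay geometrically. Summing them gives almost sure convergence and, after enlarging $C$, the stated bound. The limit lies in $\mathcal X$ by (i). ∎

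## D Explicit Rates

**Proof of Theorem 3.** (i) By (7), $\|A_{t+1}\|^2=\|A_t\|^2-\|T_t\|^2$. Take expectations, apply Theorem 1, and sum over $t$.

(ii) Let $V(A)$ be the sum of the Gram determinants of all sets of $r+1$ columns of $A$. By the Cauchy–Binet formula, $V(A)$ is the elementary symmetric polynomial of degree $r+1$ in the $\sigma_i(A)^2$. In particular, it is unchanged by right multiplication by an orthogonal matrix.

Rotate the columns of block $j$ by its right singular vectors. The projection now sets all but $r$ of these columns to zero. Each Gram determinant either stays the same or vanishes, and all those inside the block vanish. Thus

$$V(\Pi_j(A))\le V(A)-V(A[j]).$$

Each set of $r+1$ columns lies in a random block with probability $\gamma$, so $\mathbb E\,V(A[j])=\gamma V(A)$. Consequently $\mathbb E\,V(A_t)\le(1-\gamma)^tV(A_0)$.

Next, $(r+1)!\,V(A)$ is the sum of $\sigma_{i_0}^2\cdots\sigma_{i_r}^2$ over ordered tuples of distinct indices. Sum over one index at a time. At most $r$ values are excluded at each stage, so

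$$\delta(A)^{2r+2}\le(r+1)!\,V(A)\le\|A\|^{2r+2}.$$

This proves the bound. For sharpness, the matrix $D$ of Appendix B is unchanged after $t$ steps with probability $(1-\gamma)^t$.

(iii) Apply Lemma 2 with $a=0$ and $e=\delta(A_0)$. Then use $\|T\|\le e$ and $\mathbb E\|T\|^2\ge\gamma e^2$. ∎

## E Counterexample for Averaged Projections

**Proof of Theorem 4.** Let $n=d_1-1\ge23$, and let $\mathbf 1\in\mathbb R^n$ be the all-ones vector. Consider

$$A(\xi,M)=\begin{pmatrix}1&\xi\mathbf 1^\top\\ \xi\mathbf 1&\xi^2M\end{pmatrix},\qquad M=\frac{w}{n-\beta}\bigl(\mathbf 1\mathbf 1^\top-\beta I\bigr),$$

where $\xi>0$, $2<\beta<n$ and $0<w<n$. Every row and column of $M$ sums to $w$. As $\xi\to0$, the penalty is governed by the following function of an $n\times n$ matrix:

$$
\begin{aligned}
H(M)={}&\sum_{i,l}(M_{il}-1)^2+\frac12\sum_i\sum_{l<l'}(M_{il}-M_{il'})^2\\
&+\frac12\sum_l\sum_{i<i'}(M_{il}-M_{i'l})^2+\sum_{|I|=|J|=2}\sigma_2(M_{IJ})^2 .
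\end{aligned}
$$

*Step 1: $H$ has a critical point with positive value.* Put $c=w/(n-\beta)$. The blocks $M_{IJ}$ are of three kinds.

- There are $\binom n2$ blocks with $I=J$. Their singular values are $c\beta$ and $c(\beta-2)$.
- There are $n(n-1)(n-2)$ blocks with $|I\cap J|=1$. Up to permutations they equal $c\left(\begin{smallmatrix}1-\beta&1\\1&1\end{smallmatrix}\right)$. Hence $\sigma_2=c\,s(\beta)$, where $s(\beta)=\bigl(2-\beta+\sqrt{\beta^2+4}\bigr)/2$.
- The remaining blocks have rank one.

In every case $\sigma_1>\sigma_2$, so $H$ is smooth near $M$. Adding the terms gives $H=(n-w)^2+w^2\varphi(\beta)$, where

$$\varphi(\beta)=\frac{(n^2-1)\beta^2+\binom n2(\beta-2)^2+n(n-1)(n-2)s(\beta)^2}{(n-\beta)^2}.$$

Using $s(2)^2=2$ and $(s^2)'(2)=1-\sqrt2$, we find

$$\varphi'(2)=\frac{n(n-1)}{(n-2)^3}\Bigl[8n-4-(\sqrt2-1)(n-2)^2\Bigr]<0\qquad(n\ge23).$$

Also $\varphi(\beta)\to\infty$ as $\beta\to n$. So $\varphi$ has a minimizer $\beta_*\in(2,n)$, which is an isolated critical point by analyticity.

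Put $w_*=n/(1+\varphi(\beta_*))$, and let $M_*$ be the corresponding matrix. Within the plane $\mathcal P=\operatorname{span}(I,\mathbf 1\mathbf 1^\top)$, it is a strict local minimizer and an isolated critical point of $H$. By permutation symmetry, $\nabla H(M)\in\mathcal P$ for the matrices under consideration. Hence $\nabla H(M_*)=0$, while $H(M_*)\ge(n-w_*)^2>0$.

*Step 2: the residuals.* The following expansions are uniform for $M\in\mathcal P$ near $M_*$.

A block containing the corner entry has the form $\left(\begin{smallmatrix}1&\xi\\\xi&\xi^2\mu\end{smallmatrix}\right)$. Its small eigenvalue is $\xi^2(\mu-1)+O(\xi^4)$, with eigenvector $(-\xi+O(\xi^3),1)$. Its residual is therefore

$$\begin{pmatrix}O(\xi^4)&-\xi^3(\mu-1)+O(\xi^5)\\-\xi^3(\mu-1)+O(\xi^5)&\xi^2(\mu-1)+O(\xi^4)\end{pmatrix}.$$

A block that meets the first row but not the first column has the form $\left(\begin{smallmatrix}\xi&\xi\\\xi^2\mu&\xi^2\mu'\end{smallmatrix}\right)$. Its second right singular vector is $(1,-1)/\sqrt2+O(\xi^2)$. So the second row of its residual is $\frac12\xi^2(\mu-\mu')(1,-1)+O(\xi^4)$, and the two entries of the first row sum to $O(\xi^5)$. The transposed blocks behave in the same way.

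Each remaining block has residual equal to $\xi^2$ times that of the corresponding block of $M$.

All these projections are unique, and $m\nabla h$ is the sum of the residuals. This sum is invariant under transposition and under simultaneous permutations of the last $n$ rows and columns. Its border entries are thus all equal, and its lower right part lies in $\mathcal P$. Adding up,

$$m\nabla h(A(\xi,M))=\begin{pmatrix}O(\xi^4)&\bigl((n-w)\xi^3+O(\xi^5)\bigr)\mathbf 1^\top\\ \bigl((n-w)\xi^3+O(\xi^5)\bigr)\mathbf 1&\frac12\xi^2\nabla H(M)+O(\xi^4)\end{pmatrix}. \tag{11}$$

Likewise $2mh=\xi^4(H(M)+O(\xi^2))$. Since $\gamma\delta^2\le2h\le\delta^2$, we get $\delta(A(\xi,M))=\Theta(\xi^2)$.

*Step 3: parts (ii) and (iii).* At $\bar A=A(\xi,M_*)$ we have $h=\Theta(\xi^4)$ and $\|\nabla h\|=O(\xi^3)$. Letting $\xi\to0$ proves (ii). For (iii), take $\xi=\lambda^{-1/3}$ and

$$f(A)=-\sin\bigl(\lambda\langle\nabla h(\bar A),A-\bar A\rangle\bigr).$$

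Its gradient is bounded independently of $\lambda$. The point $\bar A$ is stationary for $f+\lambda h$, and $\delta(\bar A)^2=\Theta(\lambda^{-4/3})$.

*Step 4: part (i).* By (11) and homogeneity, one step of (4) takes $\alpha A(\xi,M)$ to $\alpha'A(\xi',M')$, where

$$\alpha'=\alpha\bigl(1+O(\xi^4)\bigr),\qquad \xi'=\xi-\frac\omega m(n-w)\xi^3+O(\xi^5),\qquad M'=\Psi(M)+O(\xi^2),$$

and $\Psi(M)=M-\frac{\omega}{2m}\nabla H(M)$.

The function $H$ is a sum of $m$ squared distances to closed sets, so $H-m\|\cdot\|^2$ is concave. Since $\omega\le1$, it follows that $H(\Psi(M))<H(M)$ whenever $\nabla H(M)\ne0$.

Take a small closed disc in $\mathcal P$ about $M_*$ in which $M_*$ is the only critical point and the unique minimizer. Let $U$ be the part of the disc where $H\le H(M_*)+\eta$. For small $\eta>0$, both $U$ and $\Psi(U)$ lie in the interior of the disc. By strict descent, $\Psi(U)$ is a compact subset of the interior of $U$. Hence $M\in U$ implies $M'\in U$ for all sufficiently small $\xi$.

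On $U$, the quantity $n-w$ is bounded between two positive constants. Start from $A(\xi_0,M_*)$ with $\xi_0$ small. By induction, $M_t\in U$, the sequence $\xi_t$ is positive and decreasing, and $\xi_{t+1}^{-2}-\xi_t^{-2}=\Theta(1)$. Therefore $\xi_t^2=\Theta(1/t)$. Since $\sum_t\xi_t^4<\infty$, the factors $\alpha_t$ converge to a positive limit. We conclude that $\delta(A_t)=\Theta(\alpha_t\xi_t^2)=\Theta(1/t)$. ∎
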